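# Corrupted Sensing with an Underestimated Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the error of fully penalized corrupted sensing can be when the regularization parameters are too small by a factor $R\ge1$. The two norms are arbitrary, and the number $m$ of measurements is the one that Chen and Liu require for partially penalized recovery. For sub-Gaussian matrices, the error is at most of order $R$ times the norm of the noise. For Gaussian matrices and independent unit-variance sub-Gaussian noise, the factor drops to $R^{1/3}$, provided that $R\lesssim(m/\log m)^{3/4}$. For each large fixed $R$, as $m\to\infty$, we construct norms that attain both rates and satisfy the usual dual-norm tuning rule. The cube-root law is not universal. With random sign matrices and sign noise, the factor can be of order $R/\log R$ when the signal dimension is about $R^2m$, and of order $R$ when it is exponential in $m$.

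## I. Introduction

In corrupted sensing one observes
$$y=\Phi x^\star+v^\star+z \tag{1}$$
and tries to separate a signal $x^\star\in\mathbb R^n$ from a corruption $v^\star\in\mathbb R^m$ in the presence of noise $z$. The structures of $x^\star$ and $v^\star$ are encoded by norms $f$ and $g$. Guarantees for general norms are due to McCoy and Tropp [3] for random rotations, Foygel and Mackey [4] for Gaussian matrices, and Chen and Liu [1], [2] for sub-Gaussian matrices. The noiseless Gaussian phase transitions are located in [5].

The procedures in [1] differ in what they assume to be known. The partially penalized procedure minimizes $\lambda_1f(x)+\lambda_2g(v)$ subject to a known bound on the residual. For a matrix with sub-Gaussian constant $K$, it is stable once
$$m\ge C_0K^4(\eta^2+1),\qquad \eta^2:=\eta^2(\lambda_1\partial f(x^\star))+\eta^2(\lambda_2\partial g(v^\star)), \tag{2}$$
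where $\eta^2(\cdot)$ is the Gaussian squared distance. For a user without side information, [1] proposes the fully penalized procedure
$$\min_{x,v}\ \tfrac12\|y-\Phi x-v\|^2+\tau_1f(x)+\tau_2g(v). \tag{3}$$
Its guarantee [1, Theorem 3] assumes the dual-norm rule (cf. [6])
$$\tau_1\ge\beta f^*(\Phi^Tz),\qquad \tau_2\ge\beta g^*(z),\qquad \beta>1, \tag{4}$$
and a sample size governed by a larger cone than the one behind (2). It bounds the error by a multiple of $\tau_1\alpha_f+\tau_2\alpha_g$, where $\alpha_f$ and $\alpha_g$ are the Euclidean Lipschitz constants of the two norms.

The noise level is still present in (3), through the parameters. For noise of size $\sigma$ per entry, the usual calibration is $\tau_i=\sigma\lambda_i$ [7]. We normalize $\sigma=1$, so that $\|z\|\approx\sqrt m$, and take
$$(\tau_1,\tau_2)=(\lambda_1,\lambda_2)/R. \tag{5}$$
This is the choice of a user who underestimates the noise by a factor $R$. We ask for the best guarantee that (3) can have under (2) alone. The answer has three parts.

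1. For every sub-Gaussian matrix, every $R\ge1$ and every noise vector of norm $O(\sqrt m)$, the error is $O(K^2R\sqrt m)$. Neither (4) nor $\alpha_f,\alpha_g$ is needed (Theorem 1).
2. For a Gaussian matrix and independent sub-Gaussian noise, the error is $O(R^{1/3}\sqrt m)$ for $1\le R\lesssim(m/\log m)^{3/4}$. This holds for all norms and all $n$ (Theorem 2).
3. For large fixed $R$ and $m\to\infty$, suitable norms attain both rates (Theorem 3). The exponent jumps from $1/3$ to $1$ if the noise is deterministic, or if the matrix and the noise consist of random signs. The examples satisfy (4), so the error bound of [1, Theorem 3] cannot be extended to the sample size (2).

For random signs and $n\asymp m$, the jump is caused by the corruption variable. Without it, the cube-root law holds asymptotically for signs too (Corollary 1).

Theorem 1 is a benchmark. It adapts the classical $\tau+\|z\|^2/\tau$ estimate for variational regularization [8], [9]. Earlier guarantees for very small parameters use a quotient property [10], or the norm of the smallest interpolant of the noise [11], and these must be estimated separately for each norm. For the $\ell_1$-norm and adversarial noise, sign matrices are known to lose a logarithmic factor; see [11, Section 3.1]. Sensitivity to tuning is also studied in [12] for the $\ell_1$-norm, in [13] for prediction error, and in [14] for the nuclear norm. The precise Gaussian analysis of [15] describes the error of a given sequence of penalties through a scalar optimization problem. To our knowledge, neither the worst-case exponent $1/3$ nor its dependence on the matrix distribution has appeared before.

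## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\mathbb B$ for the Euclidean unit ball, and $f^*$ for the dual norm of $f$. For a set $\mathcal S$ and a standard normal vector $\mathbf g$, let
$$\sigma_{\mathcal S}(u)=\sup_{s\in\mathcal S}\langle u,s\rangle,\quad \omega(\mathcal S)=\mathbb E\,\sigma_{\mathcal S}(\mathbf g),\quad \gamma(\mathcal S)=\mathbb E\sup_{s\in\mathcal S}|\langle\mathbf g,s\rangle|,\quad \eta^2(\mathcal S)=\mathbb E\operatorname{dist}^2(\mathbf g,\mathcal S).$$
A nonempty subset of the unit sphere satisfies $\gamma\le2\omega+1$.

The pair $(x^\star,v^\star)$ is deterministic, and $\Phi=A/\sqrt m$. We call $\Phi$ *sub-Gaussian* if the rows of $A$ are independent, centered and isotropic, with $\psi_2$-norm at most $K$. We call $\Phi$ *Gaussian*, or a *sign matrix*, if $A$ has i.i.d. standard normal, or uniform $\pm1$, entries. In these two cases $K$ is an absolute constant.

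The noise is *stochastic* if it is independent of $\Phi$ and has independent centered entries of variance one and $\psi_2$-norm at most $L$. *Sign noise* is the case of uniform $\pm1$ entries. Necessarily $K,L\ge1$.

We use Gaussian concentration, standard bounds on operator norms, and Chevet's inequality [18], [20]. For Gaussian $\Phi$ and $\mathcal A\subset\alpha\mathbb B$, the last of these reads
$$\mathbb E\sup_{a\in\mathcal A}\|\Phi a\|\le\omega(\mathcal A)/\sqrt m+\alpha. \tag{6}$$
We also need three further known results.

**Proposition 1** (Extended matrix deviation inequality, [2, Corollary 1]). *Let $\Phi$ be sub-Gaussian, $\mathcal T\subset\mathbb S^{n+m-1}$ and $t\ge0$. With probability at least $1-e^{-t^2}$,*
$$\sup_{(a,b)\in\mathcal T}\big|\|\Phi a+b\|-1\big|\le CK^2[\gamma(\mathcal T)+t]/\sqrt m .$$

Let $\mathcal A$ be a nonempty compact set. Let $\mathcal B$ be either a nonempty compact convex set or a closed convex cone other than the whole space. The signed distance
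$$\operatorname{sd}_{\mathcal B}(w)=\max_{\|u\|=1}\{\langle u,w\rangle-\sigma_{\mathcal B}(u)\}$$
is convex and 1-Lipschitz, and its positive part is $\operatorname{dist}(w,\mathcal B)$. Throughout, $\xi$ and $\xi'$ are vectors with i.i.d. $\mathcal N(0,1/m)$ entries, independent of each other and of everything else. Define
$$d(w;\mathcal A,\mathcal B)=\min_{a\in\mathcal A,\,b\in\mathcal B}\|w-\Phi a-b\|,\qquad
\tilde d(w;\mathcal A,\mathcal B)=\min_{a\in\mathcal A}\big[\operatorname{sd}_{\mathcal B}(w+\|a\|\xi)-\langle\xi',a\rangle\big]_+ .$$

**Proposition 2** (Gaussian min-max theorem, [18], [19]). *Let $\Phi$ be a matrix of any size with i.i.d. $\mathcal N(0,1/m)$ entries, and fix $w$ and $t\in\mathbb R$. Then $\mathbb P\{d<t\}\le2\mathbb P\{\tilde d\le t\}$. If $\mathcal A$ is convex, then also $\mathbb P\{d>t\}\le2\mathbb P\{\tilde d\ge t\}$.*

This is the usual statement, applied to $d=\min_a\max_u\{\langle u,w-\Phi a\rangle-\sigma_{\mathcal B}(u)\}$. Here $u$ ranges over the compact convex set $\{u\in\mathbb B:\sigma_{\mathcal B}(u)<\infty\}$.

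**Proposition 3** (Universality, [17, Theorem 9.1]). *Let $\Pi$ be an $m\times N$ matrix of independent uniform signs, with $m\le N=O(m)$. Let $\mathcal T\subset\mathbb R^N$ be nonempty and compact, with radius $O(1)$. Put $\mathcal E(\mathcal T)=\mathbb E\min_{t\in\mathcal T}(\|t\|+\langle\xi',t\rangle)$. As $m\to\infty$,*
$$\min_{t\in\mathcal T}\|\Pi t\|/\sqrt m\ \ge\ \mathcal E(\mathcal T)_+-o_{\mathbb P}(1).$$
*If $\mathcal T$ is convex, the left side equals $\mathcal E(\mathcal T)_++o_{\mathbb P}(1)$.*

## III. Main Results

The letters $c,C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line. For a solution $(\hat x,\hat v)$ of (3) with the parameters (5), write
$$\operatorname{err}=\sqrt{\|\hat x-x^\star\|^2+\|\hat v-v^\star\|^2}.$$

All proofs use the variables
$$\zeta=z/\sqrt m,\qquad h=(a,b)=(x-x^\star,\,v-v^\star)/\sqrt m,\qquad \Upsilon h=\Phi a+b .$$
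In these variables, (3) minimizes
$$H(h)=\tfrac12\|\zeta-\Upsilon h\|^2+P(h),\qquad P(h)=P_1(a)+P_2(b),$$
where
$$P_1(a)=\frac{\tau_1}{m}\big[f(x^\star+\sqrt m\,a)-f(x^\star)\big],\qquad P_2(b)=\frac{\tau_2}{m}\big[g(v^\star+\sqrt m\,b)-g(v^\star)\big].$$
Both $P_1$ and $P_2$ are convex and vanish at the origin.

### A. Recovery from Sub-Gaussian Measurements

We first show that the error grows at most linearly in $R$, even if the noise depends on the matrix.

**Theorem 1** (Linear Bound). *Let $\Phi$ be sub-Gaussian and assume (2), with $C_0$ large enough. With probability at least $1-e^{-cm/K^4}$, for all $z\in\mathbb R^m$ and all $R>0$, every solution of (3) satisfies*
$$\operatorname{err}\le\max\Big\{2\|z\|+\frac{4\eta}{R},\ CK^2R\,\frac{\|z\|^2}{\sqrt m}\Big\}.$$

The theorem follows by applying the next lemma to a minimizer of $H$ and multiplying by $\sqrt m$. Put $\kappa=c_0/K^2$ and $C_0=c_0^{-2}$, where $c_0\le1$ is small. Then (2) reads $\eta^2+1\le\kappa^2m$.

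**Lemma 1.** *Under (2), the following holds with probability at least $1-e^{-\kappa^2m}$, for all $z$ and $R$. If $H(h)\le H(sh)$ for all $s\in[0,1]$, then at least one of the following is true:*

*(i) $\|h\|\le2\|\zeta\|+4\eta/(R\sqrt m)$;*

*(ii) $\kappa\|h\|/R\le P(h)\le\|\zeta\|^2/4$, $\ \|\Upsilon h\|\le\|\zeta\|$, and $P_1(a),P_2(b)\in[-P(h),2P(h)]$.*

*Proof.* Let $D_1=\lambda_1\partial f(x^\star)$, $D_2=\lambda_2\partial g(v^\star)$ and $D=D_1\times D_2$. The subgradient inequality gives $P_i\ge\sigma_{D_i}/(R\sqrt m)$. Jensen's inequality gives $\operatorname{dist}(0,D)\le\eta$. Hence
$$\min\{P(h),P_1(a),P_2(b)\}\ge-\frac{\eta\|h\|}{R\sqrt m}\ge-\frac{\kappa\|h\|}{R}. \tag{7}$$

Let $\mathcal T=\{h\in\mathbb S^{n+m-1}:\sigma_D(h)\le\kappa\sqrt m\}$. Every $h\in\mathcal T$ satisfies $\langle\mathbf g,h\rangle\le\operatorname{dist}(\mathbf g,D)+\kappa\sqrt m$. So, if $\mathcal T$ is nonempty, $\omega(\mathcal T)\le2\kappa\sqrt m$ and $\gamma(\mathcal T)\le5\kappa\sqrt m$. Apply Proposition 1 with $t=\kappa\sqrt m$. For small $c_0$, it gives $\|\Upsilon h\|\ge1/2$ on $\mathcal T$ with the stated probability.

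Now let $h\ne0$ be as in the statement. By convexity, $H(h)\le\frac12\|\zeta-s\Upsilon h\|^2+sP(h)$ for $s\in[0,1]$, with equality at $s=1$. Differentiating at $s=1$ gives
$$\|\Upsilon h\|^2+P(h)\le\langle\zeta,\Upsilon h\rangle\le\|\zeta\|\,\|\Upsilon h\|. \tag{8}$$
If $h/\|h\|\in\mathcal T$, then $\|h\|\le2\|\Upsilon h\|$. In this case (7) and (8) give $\|\Upsilon h\|\le\|\zeta\|+2\eta/(R\sqrt m)$, which implies (i). Otherwise $P(h)\ge\kappa\|h\|/R>0$. Then (8) gives $P(h)\le\|\zeta\|^2/4$ and $\|\Upsilon h\|\le\|\zeta\|$, and (7) gives the last claim of (ii). ∎

### B. Recovery from Gaussian Measurements

With a Gaussian matrix and stochastic noise, the factor $R$ improves to $R^{1/3}$ for every pair of norms.

**Theorem 2** (Cube-Root Bound). *Let $\Phi$ be Gaussian, let the noise be stochastic, assume (2), and let $R\ge1$. With probability at least*
$$1-CL^4R^2\exp\{-cm/(LR)^{4/3}\},$$
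*every solution of (3) satisfies*
$$\operatorname{err}\le CL^{4/3}R^{1/3}\sqrt m .$$

The probability tends to one when $LR\le c(m/\log m)^{3/4}$.

The idea is that a signal error of norm $\alpha$ hides the noise. We show that doubling the noise then increases the best residual by only $O(1/\alpha)$. Halving a fit to $2\zeta$ gives a fit to $\zeta$ at half the penalty. The penalty of a minimizer is therefore $O(1/\alpha^2)$, while Lemma 1 says that it is at least $\kappa\alpha/R$.

**Lemma 2.** *There is a constant $C_1\ge4$ with the following property. If the noise is stochastic, $\varphi:\mathbb R^m\to\mathbb R$ is 1-Lipschitz, $\alpha\ge C_1L$ and $|s|\le2$, then*
$$\mathbb P\big\{|\varphi(s\zeta+\alpha\xi)-\mathbb E\varphi(\alpha\xi)|>C_1L^2/\alpha\big\}\le2e^{-mL^4/\alpha^4}.$$

*Proof.* We use the second-moment computation for Gaussian mixtures that is standard in testing [21]. Put $\theta=s/\alpha$. The law of $\mathbf g+\theta z$ has density
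$$\ell(w)=\mathbb E_z\exp\{\theta\langle w,z\rangle-\theta^2\|z\|^2/2\}$$
with respect to that of $\mathbf g$. Let $\tilde z$ be an independent copy of $z$. The variables $z_i\tilde z_i$ are independent and centered, with $\psi_1$-norm at most $L^2$. Since $\theta^2L^2\le4/C_1^2$ is small,
$$\mathbb E\,\ell(\mathbf g)^2=\mathbb E\,e^{\theta^2\langle z,\tilde z\rangle}\le e^{CmL^4/\alpha^4},$$
where $C$ does not depend on $C_1$.

By Gaussian concentration, the set
$$S=\{w:|\varphi(\alpha w/\sqrt m)-\mathbb E\varphi(\alpha\xi)|>C_1L^2/\alpha\}$$
satisfies $\mathbb P\{\mathbf g\in S\}\le2\exp\{-C_1^2mL^4/(2\alpha^4)\}$. By the Cauchy–Schwarz inequality, $\mathbb P\{\mathbf g+\theta z\in S\}^2\le\mathbb E\,\ell(\mathbf g)^2\cdot\mathbb P\{\mathbf g\in S\}$. A large $C_1$ gives the claim. ∎

**Lemma 3** (Noise Doubling). *Let $\Phi$ be Gaussian, let the noise be stochastic, and let $\alpha\ge C_1L$. Let $\mathcal A\subset\alpha\mathbb B$ and $\mathcal B$ be nonempty, compact and convex, and put $\mathcal A_\alpha=\{a\in\mathcal A:\|a\|=\alpha\}$. With probability at least $1-Ce^{-mL^4/\alpha^4}$, both of the following hold.*

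*(a) If $\mathcal A_\alpha\neq\emptyset$, then $d(2\zeta;\mathcal A,\mathcal B)\le d(\zeta;\mathcal A_\alpha,\mathcal B)+6C_1L^2/\alpha$.*

*(b) If $\|\Phi a\|>7\alpha$ for some $a\in\mathcal A$, then $4\zeta\in\Phi\mathcal A$.*

*Proof.* Put $\Delta=C_1L^2/\alpha$, $\ \bar\omega=\omega(\mathcal A)/\sqrt m$ and $\mu=\mathbb E\operatorname{sd}_{\mathcal B}(\alpha\xi)-\bar\omega$.

(a) By Gaussian concentration and Lemma 2, the following hold outside an event of probability $8e^{-mL^4/\alpha^4}$. First, $|\sigma_{\mathcal A}(\xi')-\bar\omega|\le\Delta$. Second, the three numbers $\operatorname{sd}_{\mathcal B}(\zeta+\alpha\xi)$ and $\operatorname{sd}_{\mathcal B}(2\zeta\pm\alpha\xi)$ are within $\Delta$ of $\mathbb E\operatorname{sd}_{\mathcal B}(\alpha\xi)$. In that case
$$\tilde d(\zeta;\mathcal A_\alpha,\mathcal B)\ge\big[\operatorname{sd}_{\mathcal B}(\zeta+\alpha\xi)-\sigma_{\mathcal A}(\xi')\big]_+\ge\mu_+-2\Delta .$$
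Next let $a$ maximize $\langle\xi',a\rangle$ over $\mathcal A$. The point $2\zeta+\|a\|\xi$ lies on the segment with endpoints $2\zeta\pm\alpha\xi$. By convexity,
$$\tilde d(2\zeta;\mathcal A,\mathcal B)\le\Big[\max_\pm\operatorname{sd}_{\mathcal B}(2\zeta\pm\alpha\xi)-\sigma_{\mathcal A}(\xi')\Big]_+\le\mu_++2\Delta .$$
Apply Proposition 2 conditionally on $z$, and then average over $z$. With the required probability, $d(\zeta;\mathcal A_\alpha,\mathcal B)\ge\mu_+-3\Delta$ and $d(2\zeta;\mathcal A,\mathcal B)\le\mu_++3\Delta$.

(b) If $\bar\omega\le5\alpha$, then (6) and Gaussian concentration give $\sup_{\mathcal A}\|\Phi a\|\le7\alpha$ with probability at least $1-e^{-m/2}$.

Suppose instead that $\bar\omega>5\alpha$. Since $\mathbb E e^{\|z\|^2/L^2}\le2^m$,
$$\mathbb P\{\|\zeta\|>2L\}\le e^{-3m}. \tag{9}$$
Outside an event of probability $3e^{-m/2}$, we thus have $\|\zeta\|\le2L$, $\|\xi\|\le2$ and $\sigma_{\mathcal A}(\xi')\ge4\alpha$. Then
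$$\tilde d(4\zeta;\mathcal A,\{0\})\le[8L+2\alpha-4\alpha]_+=0.$$
Letting $t\downarrow0$ in Proposition 2 gives $4\zeta\in\Phi\mathcal A$ with probability at least $1-6e^{-m/2}$. This suffices, because $L^4/\alpha^4\le1/2$. ∎

*Proof of Theorem 2.* Let $\alpha=C_2(L^4R)^{1/3}$ with $C_2$ large, and let $p_0=\kappa\alpha/R$. Let $\Gamma$ be the set of integer multiples of $p_0/4$ in $[-L^2,3L^2]$, so that $|\Gamma|\le CL^2R$. For $p_1,p_2\in\Gamma$ define the compact convex sets
$$\mathcal A(p_1)=\{a:\|a\|\le\alpha,\ P_1(a)\le p_1\},\qquad \mathcal B(p_2)=\{b:P_2(b)\le p_2\}.$$
We work on the event that Lemma 1 holds, that $\|\zeta\|\le2L$, and that Lemma 3 holds for every nonempty pair of these sets. By (9) and a union bound, this event has the stated probability.

Suppose that $h$ satisfies the hypothesis of Lemma 1 and that $\|h\|\ge\alpha$. Alternative (i) would give $\|h\|\le8L<\alpha$, so (ii) holds. In particular, $p:=P(h)\in[p_0,L^2]$. Rounding $P_1(a)$ and $P_2(b)$ upward gives $p_1,p_2\in\Gamma$ with
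$$P_1(a)\le p_1\le3p,\qquad P_2(b)\le p_2,\qquad p_1+p_2\le\tfrac32p. \tag{10}$$

Let $\hat h=(\hat a,\hat b)$ be any minimizer of $H$.

*Step 1: $\|\hat a\|<\alpha$.* Suppose not. Take a minimizer of $H$ over the cylinder $\{\|a\|\le\alpha\}$. On the segment from this point to $\hat h$, the function $H$ does not exceed its initial value. Hence some minimizer $h=(a,b)$ over the cylinder has $\|a\|=\alpha$. It satisfies the hypothesis of Lemma 1, so (10) applies.

Put $\rho=\|\zeta-\Upsilon h\|$ and $\Delta'=6C_1L^2/\alpha$. Lemma 3(a) gives $\tilde h\in\mathcal A(p_1)\times\mathcal B(p_2)$ with $\|2\zeta-\Upsilon\tilde h\|\le\rho+\Delta'$. The point $\tilde h/2$ lies in the cylinder, and $P(\tilde h/2)\le\frac34p$. Therefore
$$\tfrac12\rho^2+p=H(h)\le H(\tilde h/2)\le\tfrac18(\rho+\Delta')^2+\tfrac34p\le\tfrac14\rho^2+\tfrac14\Delta'^2+\tfrac34p .$$
It follows that $\kappa\alpha/R\le p\le\Delta'^2$, so $\kappa\alpha^3\le36C_1^2L^4R$. This is false when $C_2$ is large.

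*Step 2: $\|\hat b\|\le8\alpha$.* Suppose not. Then (ii) and (10) hold for $\hat h$, and Step 1 gives $\hat a\in\mathcal A(p_1)$. Moreover,
$$\|\Phi\hat a\|\ge\|\hat b\|-\|\Upsilon\hat h\|>8\alpha-2L>7\alpha.$$
By Lemma 3(b), $4\zeta=\Phi\tilde a$ for some $\tilde a\in\mathcal A(p_1)$. But then
$$H(\tilde a/4,0)=P_1(\tilde a/4)\le p_1/4\le\tfrac34p<H(\hat h),$$
a contradiction.

The two steps give $\operatorname{err}=\sqrt m\,\|\hat h\|\le9\alpha\sqrt m$. ∎

Without a corruption variable, the same law holds for random signs in proportional dimension.

**Corollary 1.** *Fix $R\ge1$. Consider a sign matrix with $m\le n=O(m)$, sign noise, and $v^\star=0$, and fix $v=0$ in (3). Assume (2) with $\eta^2=\eta^2(\lambda_1\partial f(x^\star))$. With probability tending to one, every solution satisfies $\|\hat x-x^\star\|\le CR^{1/3}\sqrt m$.*

*Proof.* Lemma 1 and its proof remain valid with $b=0$ throughout. Step 1 above then needs only Lemma 3(a) with $\mathcal B=\{0\}$, for a bounded number of sets $\mathcal A$. Apply Proposition 3 to $\Pi=[z,-A]$, noting that
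$$\mathcal E(\{1\}\times\mathcal A_\alpha)\ge\sqrt{1+\alpha^2}-\bar\omega,\qquad \mathcal E(\{2\}\times\mathcal A)\le\sqrt{4+\alpha^2}-\bar\omega .$$
The second set is convex. Hence $d(2\zeta;\mathcal A,\{0\})\le d(\zeta;\mathcal A_\alpha,\{0\})+3/(2\alpha)+o_{\mathbb P}(1)$, which suffices. ∎

### C. Limits of Fully Penalized Recovery

Finally, we show that both exponents are optimal and that Theorem 2 needs both of its distributional assumptions. In this subsection $R$, $\beta$ and $L$ are fixed while $m\to\infty$. Constants in $O(\cdot)$ may depend on them, and "w.h.p." means with probability tending to one.

**Theorem 3** (Lower Bounds). *There are absolute constants $c,R_0>0$ with the following property. Fix $R\ge R_0$, $\beta>1$, and one row of the table.*

| Case | Matrix | Noise | Dimension | $\Lambda$ |
|---|---|---|---|---|
| (a) | Gaussian | any stochastic noise | any $m\le n=O(m)$ | $R^{1/3}$ |
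| (b) | Gaussian | one fixed vector of norm $\sqrt m$ | any $m\le n=O(m)$ | $R$ |
| (c) | sign | sign | $n=\lceil R^2m\rceil+2$ | $R/\log R$ |
| (d) | sign | sign | $n=3^m+2$ | $R$ |

*For every large $m$ there are deterministic norms $f,g$ and vectors $x^\star,v^\star$ such that, with $\lambda_1=\lambda_2=1$ and the parameters (5):*

- *$\eta^2=O(\sqrt m)$, so (2) holds;*
- *the dual-norm rule (4) holds w.h.p.;*
- *w.h.p., every solution of (3) satisfies $\|\hat x-x^\star\|\ge c\Lambda\sqrt m$.*

All four examples come from one reduction to a pair of cones. Index coordinates from $0$, and write $a=(a_0,a')$, $b=(b_0,b')$, $\zeta=(\zeta_0,\zeta')$ and
$$\Phi=\begin{pmatrix}\Phi_{00}&\phi^T\\ \chi&\Phi'\end{pmatrix}.$$
The noise in case (b) is $z=\sqrt m\,e_1$. In all four cases $\|\zeta\|\to1$ in probability, and both $\zeta_0$ and $(\Phi^T\zeta)_0$ are $O_{\mathbb P}(m^{-1/2})$.

Let $\nu$ be a norm on $\mathbb R^{n-1}$ with dual unit ball $U$. Call $\nu$ *admissible* if $\eta^2(\sqrt m\,U)=O(1)$ and $\phi\in2U$ w.h.p.

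**Lemma 4.** *Consider any of the four cases. Let $\mathcal A\subset\mathbb R^{n-1}$ and $\mathcal B\subset\mathbb R^{m-1}$ be closed convex cones, and let $\nu$ be admissible. Let $\alpha>0$ and $\rho\in(0,1]$ be independent of $m$. Suppose that the following hold w.h.p.*

*(H1) $\|\zeta'-\Phi'a'-b'\|\ge\rho$ for all $a'\in\mathcal A\cap\alpha\mathbb B$ and $b'\in\mathcal B$.*

*(H2) Some $a'\in\mathcal A$ and $b'\in\mathcal B$ satisfy $\|\zeta'-\Phi'a'-b'\|\le\rho/2$ and $\nu(a')+\|b'\|\le R\rho^2/4$.*

*Then the conclusions of Theorem 3 hold with $\alpha$ in place of $c\Lambda$.*

*Proof.* Let $\varepsilon=m^{-1/4}$. Choose $M=C(1+\sqrt{n/m})$ so that $\|\Phi\|\le M$ w.h.p. The functions
$$Q_1(a')=M\operatorname{dist}(a',\mathcal A)+\nu(a')/R,\qquad Q_2(b')=\operatorname{dist}(b',\mathcal B)+\|b'\|/R$$
are nonnegative and sublinear. Therefore
$$F(a)=\max\{\varepsilon a_0+Q_1(a'),\ -\varepsilon a_0+Q_1(-a'),\ 4\beta M\|a'\|\},$$
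$$G(b)=\max\{\varepsilon b_0+Q_2(b'),\ -\varepsilon b_0+Q_2(-b'),\ 4\beta\|b'\|\}$$
are norms. Set
$$f=R\sqrt m\,F,\qquad g=R\sqrt m\,G,\qquad x^\star=T\sqrt m\,e_0,\qquad v^\star=T\sqrt m\,e_0,$$
with $T>0$. Then $P_1(a)=F(Te_0+a)-\varepsilon T$, and similarly for $P_2$. Hence, for all $a$ and $b$,
$$P_1(a)\ge\varepsilon a_0+Q_1(a'),\qquad P_2(b)\ge\varepsilon b_0+Q_2(b'). \tag{11}$$
Choose $T=T(m)$ so large that both are equalities on the bounded set $\{a_0=0,\ |b_0|\le R+2,\ \nu(a')+\|b'\|\le R\}$.

*Sample size.* By (11),
$$\partial f(x^\star)\supset\{R\varepsilon\sqrt m\}\times\sqrt m\,U,\qquad \partial g(v^\star)\supset\{R\varepsilon\sqrt m\}\times\sqrt m\,\mathbb B .$$
A ball of radius at least $\sqrt N$ in $\mathbb R^N$ has Gaussian squared distance at most $\operatorname{Var}\|\mathbf g\|\le1$. Thus $\eta^2\le2R^2\sqrt m+O(1)$.

*Dual-norm rule.* Rule (4) says that $F^*(\Phi^T\zeta)$ and $G^*(\zeta)$ are at most $1/\beta$. Since $F(a)\ge\max\{\varepsilon|a_0|,4\beta M\|a'\|\}$, w.h.p.
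$$F^*(\Phi^T\zeta)\le\frac{|(\Phi^T\zeta)_0|}{\varepsilon}+\frac{\|\Phi^T\zeta\|}{4\beta M}\le o_{\mathbb P}(1)+\frac1{2\beta}.$$
The same argument applies to $G^*(\zeta)$.

*A point with small objective.* Take $a',b'$ from (H2), and put $a_0=0$ and $b_0=\zeta_0-\langle\phi,a'\rangle$. The residual in row $0$ vanishes, and w.h.p. $|b_0|\le2+2\nu(a')\le R+2$. Hence
$$\min H\le\rho^2/8+\rho^2/4+\varepsilon(R+2)=\tfrac38\rho^2+o(1). \tag{12}$$

*Points with small signal error.* Project $\zeta'$ onto the closed convex set $\Phi'(\mathcal A\cap\alpha\mathbb B)+\mathcal B$. Let $u$ be the unit vector pointing from the projection to $\zeta'$. By (H1), $\langle u,\zeta'-w\rangle\ge\rho$ for every $w$ in that set. Projection onto the cone $\mathcal A$ does not increase norms. Consequently, for all $a'\in\alpha\mathbb B$ and all $b'$,
$$\langle u,\zeta'-\Phi'a'-b'\rangle\ge\rho-M\operatorname{dist}(a',\mathcal A)-\operatorname{dist}(b',\mathcal B).$$
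Apply $\frac12\|r\|^2\ge\langle\bar u,r\rangle-\frac12\|\bar u\|^2$ with $r=\zeta-\Upsilon h$ and $\bar u=(\varepsilon,\rho u)$, and add (11). The terms in $b_0$ cancel. The distance terms are absorbed because $\rho\le1$. For every $h$ with $\|a\|\le\alpha$, we obtain
$$H(h)\ge\frac{\rho^2}2+\Big(\frac1R-2\varepsilon\Big)\nu(a')-\alpha|\langle u,\chi\rangle|-\varepsilon\big(|\zeta_0|+\alpha|\Phi_{00}|+\alpha+\varepsilon\big).$$
The vector $u$ is a function of $(\Phi',\zeta')$, so it is independent of $\chi$, and $\langle u,\chi\rangle=o_{\mathbb P}(1)$. Thus $H(h)\ge\rho^2/2-o_{\mathbb P}(1)$ uniformly over $\|a\|\le\alpha$. By (12), w.h.p. no minimizer lies in this region. ∎

*Proof of Theorem 3.* In each case we verify (H1) and (H2) with $\alpha\ge c\Lambda$. We take $R_0$ large enough that $\alpha\ge2$.

*The Gaussian cases.* Let $\mathcal A$ be a subspace with $\dim\mathcal A\le m-1$ and $\dim\mathcal A/m\to\theta^2$. Let $\pi$ be the orthogonal projection onto $\mathcal A$, and put
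$$\nu(a')=\|\pi a'\|+\sqrt{n/m}\,\|a'-\pi a'\|.$$
Then $\sqrt m\,U$ is a product of balls of radii $\sqrt m$ and $\sqrt n$, so $\nu$ is admissible. On $\mathcal A$ it is the Euclidean norm.

In both cases below, $\operatorname{dist}(\zeta'+r\xi,\mathcal B)$ converges in probability to a positive function $\delta(r)$. The convergence is uniform for bounded $r\ge0$, since the distance is Lipschitz. Also $\|\pi\xi'\|\to\theta$. Proposition 2, applied to $\Phi'$, therefore gives for each fixed $s$
$$\min_{a'\in\mathcal A\cap s\mathbb B,\ b'\in\mathcal B}\|\zeta'-\Phi'a'-b'\|\ \xrightarrow{\ \mathbb P\ }\ \min_{0\le r\le s}[\delta(r)-\theta r]_+ . \tag{13}$$

*Case (a).* This example uses the interpolation peak of a square system, familiar from least squares [16]. Take $\dim\mathcal A=m-1$, $\mathcal B=\{0\}$ and $\rho=1/(3\alpha)$. Then $\delta(r)=\sqrt{1+r^2}$, and the limit in (13) is $1/(\sqrt{1+s^2}+s)$.

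This limit exceeds $\rho$ at $s=\alpha$, and it is less than $\rho/2$ at $s=3\alpha$. So (H1) holds, and (H2) holds if $3\alpha\le R/(36\alpha^2)$. Take $\alpha=(R/108)^{1/3}$.

*Case (b).* Write $b'=(b_1,b'')$, and take
$$\mathcal B=\{b':\|b''\|\le-b_1\},\qquad \theta=\frac1{\sqrt2}\Big(1+\frac1{2\alpha}\Big)<1,\qquad\rho=\frac13 .$$
Here $\delta(r)$ is the distance from $(1,r)$ to the planar cone $\{(t_1,t_2):|t_2|\le-t_1\}$. Hence $\delta(r)\ge(1+r)/\sqrt2$, with equality for $r\ge1$. The limit in (13) is therefore at least $1/(2\sqrt2)>\rho$ at $s=\alpha$, and it is zero at $s=2\alpha$.

The restriction of $\Phi'$ to $\mathcal A$ has norm at most $3$ w.h.p. So the minimizing pair for $s=2\alpha$ satisfies $\nu(a')+\|b'\|\le2\alpha+6\alpha+7/6\le9\alpha$. Take $\alpha=R/324$.

*The sign cases.* Put $N=n-2$ and $s=20\alpha$. Write $a'=(a_1,a'')$ with $a''\in\mathbb R^N$, and $b'=(b_1,b'')$. The signal cones below are centered on a coordinate axis, so that a single column of $A$ matters. Oymak and Tropp [17, Section 1.8] used a set of this kind to illustrate non-universality of an $\ell_1$ restricted singular value.

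*Case (c).* Let $k=\sqrt{5\log(2s)}$ and $\rho=1/(3k)$. Choose $\alpha=cR/\log R$ with $c$ so small that
$$144k^2(s+1)\le R. \tag{14}$$
Define
$$\mathcal A=\Big\{\|a''\|_\infty\le\Big(1+\frac1s\Big)\frac{\sqrt m}{kN}\,a_1\Big\},\qquad \mathcal B=\Big\{\|b''\|_\infty\le\frac{k\,b_1}{\sqrt m}\Big\},$$
and $\nu(a')=|a_1|+\sqrt{N/m}\,\|a''\|$. This norm is admissible, since $\sqrt m\,U=[-\sqrt m,\sqrt m]\times\sqrt N\,\mathbb B$.

To prove (H2), we align $a''$ with row $1$ of $A$. This allows a large $b_1$, which in turn lets $b''$ absorb both the noise and column $1$. For $i,j\ge2$, take
$$a_1=s,\qquad a_j=-\frac{(s+1)\sqrt m}{kN}A_{1j},\qquad b_1=\frac{s+1}k,\qquad b_i=\frac{z_i-sA_{i1}}{\sqrt m}.$$
Then $a'\in\mathcal A$ and $b'\in\mathcal B$. The residual in row $1$ is $(z_1-sA_{11})/\sqrt m=o(1)$. The residual in row $i\ge2$ is $-m^{-1/2}\sum_{j\ge2}A_{ij}a_j$.

Given row $1$, these sums are independent, with second moment $\|a''\|^2$ and fourth moment at most $3\|a''\|^4$. By Chebyshev's inequality, the residual has norm $\|a''\|+o_{\mathbb P}(1)$. By (14),
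$$\|a''\|\le\frac{s+1}{kR}<\frac\rho2,\qquad \nu(a')+\|b'\|\le4(s+1)\le\frac{R\rho^2}4 .$$
This proves (H2).

To prove (H1), let $I=\{i\ge2:z_i=-A_{i1}\}$ and $q=|I|/m$, so that $q\to1/2$ in probability. Define
$$u_1=-q,\qquad u_i=\frac{z_i\mathbf 1\{i\in I\}}{k\sqrt m}\quad(i\ge2).$$
W.h.p., $\|u\|^2=q^2+q/k^2\le1$. For $b'\in\mathcal B$,
$$\langle u,b'\rangle\le-qb_1+\frac{q\sqrt m}k\|b''\|_\infty\le0 .$$
We also have $\langle u,\zeta'\rangle=q/k+o(1)$ and $\langle u,\Phi'e_1\rangle=-q/k+o(1)$.

Given $z$ and column $1$, the variables $Y_j=\sum_{i\ge1}u_iA_{ij}$, $j\ge2$, are i.i.d. with second moment $\|u\|^2$. Write $Y_j=-qA_{1j}+W_j$. The variable $W_j$ is independent of $A_{1j}$, and Hoeffding's inequality gives $\mathbb P\{|W_j|>t\}\le2e^{-k^2t^2/(2q)}$. Because $A_{1j}$ is a uniform sign, for $q\ge2/5$ we get
$$\mathbb E|Y_j|=\mathbb E\max\{q,|W_j|\}\le q+\int_q^\infty2e^{-k^2t^2/(2q)}\,dt\le q+\frac2{k^2}e^{-qk^2/2}\le q+\frac1s . \tag{15}$$
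This step separates signs from Gaussians. Adding $W_j$ raises the absolute mean by an amount that is exponentially small in $k^2$. For Gaussian entries the increase would be of order $k^{-2}$.

By Chebyshev's inequality, $N^{-1}\sum_{j\ge2}|Y_j|\le q+1/s+o_{\mathbb P}(1)$. Every $a'\in\mathcal A\cap\alpha\mathbb B$ has $0\le a_1\le s/20$. Hence, w.h.p. and uniformly over such $a'$,
$$\langle u,\Phi'a'\rangle\le\frac{a_1}k\Big[-q+\Big(1+\frac1s\Big)\Big(q+\frac1s\Big)+o_{\mathbb P}(1)\Big]\le\frac{2a_1}{ks}\le\frac1{10k}.$$
It follows that $\|\zeta'-\Phi'a'-b'\|\ge(2/5-o_{\mathbb P}(1))/k>\rho$ for all $b'\in\mathcal B$. This is (H1).

*Case (d).* Take
$$\mathcal A=\{\|a''\|_1\le(1+1/s)a_1\},\qquad\mathcal B=\{0\},\qquad\nu=2\|\cdot\|_1,\qquad\rho=1/3 .$$
The norm is admissible, because $U=[-2,2]^{n-1}$ and $\eta^2(\sqrt m\,U)\le Cne^{-2m}=o(1)$.

Except with probability $2^m\exp\{-(3/2)^m\}$, every sign vector of length $m-1$ occurs among the last $3^m$ columns of $\sqrt m\,\Phi'$. The convex hull of these columns is then the whole cube. The entries of $\zeta'-s\Phi'e_1$ are at most $(s+1)/\sqrt m$ in absolute value. So $\zeta'=\Phi'a'$ for some $a'$ with $a_1=s$ and $\|a''\|_1\le s+1$. This gives (H2) when $2(2s+1)\le R/36$, which permits $\alpha=cR$.

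For (H1), let $I=\{i\ge1:z_i=-A_{i1}\}$, $q=|I|/m$ and $u_i=z_i\mathbf 1\{i\in I\}/\sqrt m$. Then $\|u\|\le1$. W.h.p., every $a'\in\mathcal A\cap\alpha\mathbb B$ satisfies
$$\langle u,\zeta'-\Phi'a'\rangle\ge q+qa_1-q\|a''\|_1\ge q-\frac{qa_1}s\ge q-\frac1{20}>\rho .$$
This completes the proof. ∎

Case (a) also limits any improvement of [1, Theorem 3].

**Corollary 2.** *Fix $\beta>1$ and $B<\infty$. There is a sequence of instances with Gaussian matrices, standard Gaussian noise and $\eta^2=o(m)$ such that, w.h.p., (4) holds and every solution of (3) satisfies*
$$\operatorname{err}>B\,(\|z\|+\tau_1\alpha_f+\tau_2\alpha_g).$$

*Proof.* Use case (a) with $n=m$. Then $M$ is an absolute constant, so $F$ and $G$ are $C\beta$-Lipschitz. Hence $\tau_1\alpha_f+\tau_2\alpha_g\le C\beta\sqrt m$ for every $R$. W.h.p., $\|z\|\le2\sqrt m$ and $\operatorname{err}\ge cR^{1/3}\sqrt m$. Take $R$ large. ∎

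There is no conflict with [1], whose sample size condition for (3) is stronger than (2). The corollary shows that their condition cannot be weakened to (2), however large a fixed $\beta$ is used.

## IV. Conclusion

We have determined the worst-case cost, over all norms, of running fully penalized recovery with parameters that are too small by a factor $R$. For large fixed $R$ and $m\to\infty$, it is of order $R^{1/3}$ for Gaussian matrices with stochastic noise. It is of order $R$ for Gaussian matrices with deterministic noise, and for sign matrices with sign noise in unrestricted dimension. Gaussian and sign matrices thus share the sample size guarantee (2), but their sensitivities to tuning differ by a power of $R$.

The extremal norms are built for the purpose and depend on $R$ and $\beta$. We do not claim that standard norms behave this badly. Two questions remain open here: whether the logarithm in case (c) is necessary when $n=O(m)$, and what the Gaussian law is once $R$ exceeds $(m/\log m)^{3/4}$.
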